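# LIMITS ON IDENTIFIABILITY CONDITIONS FOR NOMINAL RESTRICTED LATENT CLASS MODELS: COMPLEXITY AND SAMPLE SIZE

Claude

*Autonomous unpublished manuscript*

Restricted latent class models (RLCMs) for nominal data link $K$ binary attributes to individual response options. Liu and Culpepper (2024) gave simple sufficient conditions for their identifiability. We prove lower bounds on how far such conditions can be improved. First, deciding generic identifiability against alternatives of any fixed interaction order is PSPACE-hard, even for main-effect designs with four options per item and at most two attributes per option. Second, against unrestricted alternatives, deciding strict or generic identifiability is $\Pi_2^p$-hard for designs with two-way interactions and a large constant number of options. Unless NP = coNP, therefore, no condition with efficiently verifiable certificates is necessary and sufficient. Third, with no complexity assumption, we construct four-option main-effect designs that are generically identifiable against alternatives of order at most $K/10$, but for which estimating the class proportions takes $2^{2^{\Omega(K)}}$ respondents in the worst case. This holds with known item parameters, throughout a parameter box of fixed width.

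Key words: restricted latent class models, nominal responses, identifiability, computational complexity, sample complexity.

## 1. Introduction

Multiple choice tests and forced-choice inventories record which of several unordered options a respondent selects. Nominal RLCMs explain these choices through binary attributes, and a design array $\boldsymbol\Delta$ specifies the attributes that affect each option. A test developer would like to read from $\boldsymbol\Delta$ whether the parameters can be identified.

For several related models this can be done exactly. Necessary and sufficient conditions are known for the DINA model (Gu & Xu, 2019, 2021) and for categorical items that each measure one attribute (Gu, 2025). Lin and Xu (2026) characterized identifiability of Boolean factor models and verified their condition with a satisfiability solver. For nominal RLCMs, Liu and Culpepper (2024) extended the approach of Allman et al. (2009) and Chen et al. (2020). Their generic condition asks for two disjoint matchings of attributes to items and one further measurement of each attribute. Other sufficient conditions appear in Culpepper (2023), Gu and Dunson (2023), Bowers and Culpepper (2024), and Lee and Gu (2026). The last of these also gives necessary conditions, which do not match the sufficient ones.

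This work leaves two questions. One is whether the matching condition can be weakened until it is exact while remaining checkable. The other is whether the additional designs admitted by an exact condition would be estimable from samples of comparable size. We answer the first negatively under standard complexity assumptions, and the second negatively without them. We know of no earlier lower bound of either kind for this model.

The closest complexity results concern other objects. Dörfler et al. (2024) and Zubia and Jansen (2026) gave PSPACE upper bounds for generic identifiability of linear causal models and hidden Markov models. Grenet et al. (2013) proved that singularity of an exponentially large matrix is PSPACE-hard when an arbitrary circuit specifies its entries. Here only the zero pattern of the logit coefficients may be chosen, their values are generic, and a rank statement must then be turned into global identifiability. We borrow the restarting-clock reduction to hypercube connectivity from Gopalan et al. (2009), a normal form for formulas from Tovey (1984), and the covering construction of Lund and Yannakakis (1994).

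Section 2 reviews the model. Section 3 states the results on identifiability, Section 4 treats estimation, and Section 5 discusses their scope. Proofs are in the Appendix.

## 2. Overview of the Nominal RLCM

There are $C=2^K$ latent classes $\boldsymbol\alpha\in\{0,1\}^K$ with unrestricted proportions $\boldsymbol\pi$. Item $j=1,\dots,J$ has options $0,\dots,M_j-1$. Responses are independent given $\boldsymbol\alpha$, with

$$
P(Y_j=m\mid\boldsymbol\alpha)=\frac{w_{jm}(\boldsymbol\alpha)}{Z_j(\boldsymbol\alpha)},\qquad
w_{jm}(\boldsymbol\alpha)=\exp\Big(\sum_{E\subseteq\{1,\dots,K\}}\beta_{jEm}\,\alpha^E\Big). \tag{1}
$$

Here $\alpha^E=\prod_{k\in E}\alpha_k$, $Z_j=\sum_m w_{jm}$, and $w_{j0}=1$. We call $w_{jm}$ the *weight* of the option. The coefficients form an array $\boldsymbol B$. Those with $E\ne\emptyset$ are *slopes*, and $\boldsymbol B$ has *order* at most $r$ if all slopes with $|E|>r$ vanish.

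A *design* $\boldsymbol\Delta$ lists the attributes, the options, and the active slopes. This list is the input in all complexity statements. Intercepts of nonreference options are always active. We write $\Omega_{\boldsymbol\Delta}$ for the space of arrays whose inactive entries vanish, and call $\boldsymbol B\in\Omega_{\boldsymbol\Delta}$ *regular* if all its active slopes are nonzero.

**Definition 1.** A design is *basic* if it has main effects only, every item has four options, and every option involves at most two attributes.

We describe a basic item by the attribute sets of its three nonreference options.

Let $\boldsymbol T(\boldsymbol B)$ be the matrix with entries $P(\boldsymbol Y=\boldsymbol y\mid\boldsymbol\alpha)$, so that the response distribution is $\boldsymbol T(\boldsymbol B)\boldsymbol\pi$.

**Definition 2.** A design has *full rank* if $\boldsymbol T(\boldsymbol B)$ has rank $2^K$ for some $\boldsymbol B\in\Omega_{\boldsymbol\Delta}$, and hence, by analyticity, for almost all of them. Otherwise it is *deficient*.

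*Remark 1.* For main-effect designs with binary items, or with at most one attribute per option, full rank is equivalent to a matching of the attributes to distinct items. Given a matching, set the other slopes to zero. Conversely, if $h$ attributes affect fewer than $h$ binary items, then $2^h$ columns lie in a space of dimension $2^{h-1}$, so Hall's theorem applies. With one attribute per option all weights are affine, and a product of weights can contain the monomial $\alpha_1\cdots\alpha_K$ only if a matching exists.

*Example 1.* For $K=2$, the single basic item $(\{1\},\{2\},\{1,2\})$ has rank four at every regular $\boldsymbol B$. Thus matchings no longer describe the rank once a nominal option may involve two attributes.

## 3. Limits on Identifiability Conditions

### 3.1. Notions of Identifiability

As in exploratory analysis, an alternative parameter may have any design. We keep track of the largest interaction order that it may use.

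**Definition 3.** A pair $(\boldsymbol\pi,\boldsymbol B)$ with $\boldsymbol\pi>0$ is *$r$-identifiable* if every $(\bar{\boldsymbol\pi},\bar{\boldsymbol B})$ of order at most $r$ with the same response distribution has the same class proportions and class response probabilities, up to one permutation of the classes. A design is *generically $r$-identifiable* if this holds for almost all $\boldsymbol\pi$ and $\boldsymbol B\in\Omega_{\boldsymbol\Delta}$. It is *strictly $r$-identifiable* if this holds for all positive $\boldsymbol\pi$ and all regular $\boldsymbol B$.

The requirement becomes stronger as $r$ grows. The case $r=K$ allows unrestricted alternatives and is what the proofs of Liu and Culpepper (2024) establish. The model fitted in their simulations has order two and four options per item.

*Remark 2.* A deficient design is identifiable at no positive $\boldsymbol\pi$, even when $\boldsymbol B$ is known. The columns of $\boldsymbol T$ sum to one, so a nonzero kernel vector $\boldsymbol\mu$ sums to zero. For small $\epsilon$, all the vectors $\boldsymbol\pi+\epsilon\boldsymbol\mu$ are then valid proportions with the same response distribution.

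### 3.2. Complexity Lower Bounds

PSPACE is the class of problems solvable with polynomial memory. It contains the polynomial hierarchy, whose problems are defined by a fixed number of quantifiers over strings of polynomial length, followed by a polynomial-time test. The quantifier patterns $\exists$, $\forall$ and $\forall\exists$ define NP, coNP and $\Pi_2^p$.

**Theorem 1.** *(Four options and main effects) For every problem in PSPACE there is a polynomial-time map from its instances to basic designs such that:*

*(a) yes-instances give generically $\lfloor K/10\rfloor$-identifiable designs;*

*(b) no-instances give deficient designs.*

*For every fixed $r\ge1$, deciding generic $r$-identifiability of a basic design is PSPACE-hard. Deciding whether a basic design has full rank is PSPACE-complete.*

*Remark 3.* By (a) and (b), hardness also holds when $\boldsymbol\Delta$ is known. When the alternative in (a) has main effects only, we show that the class permutation merely permutes the attributes and exchanges their levels. Hardness for $r=1$ therefore also holds for identifiability up to label switching of attributes.

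The next theorem covers unrestricted alternatives and strict identifiability. It applies even when the identifiable designs are highly redundant.

**Theorem 2.** *(Unrestricted alternatives) For every integer $s\ge3$ there is a constant $M$ with the following property. For every problem in $\Pi_2^p$ there is a polynomial-time map from its instances to designs of order at most two, with at most $M$ options per item, such that:*

*(a) for yes-instances, the items split into $s$ blocks, each of rank $2^K$ at every regular $\boldsymbol B$, and the design is strictly $K$-identifiable even after any $s-3$ items are deleted;*

*(b) no-instances give deficient designs.*

*For problems in NP, the designs can be taken to have main effects only.*

**Corollary 1.** *If a necessary and sufficient condition for strict or for generic $K$-identifiability lies in NP or in coNP, then NP = coNP. If, for some fixed $r$, a necessary and sufficient condition for generic $r$-identifiability of basic designs lies in the polynomial hierarchy, then that hierarchy equals PSPACE.*

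*Remark 4.* Conditions (B1) and (B2) of Liu and Culpepper lie in NP, with the ordering of the items as certificate. So does any refinement of the form "the items can be grouped and their options merged so that a polynomial-time test succeeds." Unless NP = coNP, every sufficient condition of this form misses some strictly identifiable designs that contain $s$ disjoint full-rank blocks.

## 4. Limits on Estimation

Identifiable models are often hard to estimate near an exceptional parameter value. The next theorem gives a difficulty that persists on an entire box whose width does not depend on $K$.

**Theorem 3.** *There is a constant $c>0$ such that, for every sufficiently large $K$, there are a basic design with $J\le2K$ and an array $\boldsymbol B^0$, with zero intercepts and active slopes in $\{\log2,\log3,\log4\}$, having the following properties. For every $\boldsymbol B\in\Omega_{\boldsymbol\Delta}$ with $\|\boldsymbol B-\boldsymbol B^0\|_\infty\le1/50$:*

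*(a) $(\boldsymbol\pi,\boldsymbol B)$ is $\lfloor K/10\rfloor$-identifiable for almost every $\boldsymbol\pi$;*

*(b) for every estimator $\hat{\boldsymbol\pi}$ that uses $\boldsymbol B$ and $N\le2^{2^{cK}}$ independent respondents, there is a $\boldsymbol\pi$ as in (a) at which $P(\|\hat{\boldsymbol\pi}-\boldsymbol\pi\|_1>1/3)>1/3$.*

For comparison, say that $N$ respondents *suffice* if some estimator has $\ell_1$ error at most $1/3$ with probability at least $2/3$, for every $\boldsymbol\pi$.

**Proposition 1.** *Consider a basic design with $J\le2K$ and known coefficients in $[-2,2]$.*

*(a) Suppose that each attribute has an item depending on that attribute alone, with a slope of absolute value at least $1/2$. Then $2^{O(K)}$ respondents suffice.*

*(b) Suppose that the design has full rank and that its active coefficients are drawn independently and uniformly from intervals of length $1/25$. Then, with probability at least $0.99$ over this draw, $2^{O(K2^K)}$ respondents suffice.*

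Under simple structure, the sample size is thus polynomial in the number of classes. In Theorem 3 it is exponential in a power of that number. Part (b) shows that this doubly exponential growth in $K$ is the worst possible for typical coefficients.

## 5. Discussion

The matching condition of Liu and Culpepper (2024) can be weakened, but under standard assumptions it cannot be completed to a checkable characterization. The rank condition underlying it passes from a matching problem to a PSPACE-complete problem once four-option items have two attributes per option. Theorem 3 shows in addition that simple structure gives a quantitative guarantee which generic identifiability does not.

These are worst-case results for growing $K$ and unrestricted $\boldsymbol\pi$. They do not prevent direct rank calculations for a test with few attributes. The identifiability assertions of Theorems 1 and 3 do not cover unrestricted alternatives. Theorem 2 covers them, at the cost of a smaller complexity class and a large constant number of options. We leave open whether the unrestricted problem is PSPACE-hard and whether three options are enough for Theorem 1.

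## Appendix A. Proof of Theorems

### Preliminary Results

For a set $S$ of attributes, let $\mathcal A(S)$ be the algebra of real functions on $\{0,1\}^S$. The monomials $\alpha^E$, $E\subseteq S$, form a basis. A product of subspaces means the span of the products of their elements. Put $V_j=\operatorname{span}\{w_{jm}\}_m$, which contains the constants. Multiplying column $\boldsymbol\alpha$ of $\boldsymbol T$ by $\prod_jZ_j(\boldsymbol\alpha)$ shows that

$$
\operatorname{rank}\boldsymbol T=2^K\iff V_1V_2\cdots V_J\text{ is the whole algebra}. \tag{A1}
$$

A main-effect option on the attribute set $E$ has weight proportional to $\prod_{k\in E}(1+x_k\alpha_k)$, where $x_k=e^{\beta_k}-1$. Regularity means that every $x_k\ne0$.

We use four published facts.

**(F1)** Let $C\ge2$, and let each of the families $(x_c)$, $(y_c)$, $(z_c)$, $c=1,\dots,C$, be linearly independent. Then every expression of $\sum_cx_c\otimes y_c\otimes z_c$ as a sum of at most $C$ product tensors has the same terms (Kruskal, 1977).

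**(F2)** Call a finite multiset of nonzero vectors *connected* if it has no partition into two nonempty parts whose spans meet only in zero. Every such multiset can be partitioned into connected components whose spans form a direct sum. If $\{x_c\otimes y_c\}$ is connected, its span has dimension at least $\dim\operatorname{span}\{x_c\}+\dim\operatorname{span}\{y_c\}-1$ (the splitting theorem of Lovitz & Petrov, 2023).

**(F3)** A polynomial of degree at most $d$ that does not vanish identically on $\{0,1\}^K$ is nonzero on at least a fraction $2^{-d}$ of that set (Nisan & Szegedy, 1994).

**(F4)** A semialgebraic set whose fibers over $\mathbb R^D$ have dimension at most $d$ has dimension at most $D+d$. Projection does not increase dimension (Bochnak et al., 1998).

Call an attribute *anchored* if two different items each have an option involving that attribute alone.

**Lemma 1.** *Consider a basic design with all attributes anchored, and let $\boldsymbol B$ be regular. Every positive product distribution $\bigotimes_jq_j$ in the column span of $\boldsymbol T(\boldsymbol B)$ is a column of $\boldsymbol T(\boldsymbol B)$.*

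*Proof.* Write $\bigotimes_jq_j=\boldsymbol T\boldsymbol\mu$, and define

$$
\varphi(g)=\sum_{\boldsymbol\alpha}\frac{\mu(\boldsymbol\alpha)g(\boldsymbol\alpha)}{\prod_jq_j(0)Z_j(\boldsymbol\alpha)}.
$$

Then $\varphi(\prod_jw_{jy_j})=\prod_jq_j(y_j)/q_j(0)$. By multilinearity, $\varphi(1)=1$ and $\varphi(\prod_jg_j)=\prod_j\varphi(g_j)$ whenever $g_j\in V_j$.

Each $\alpha_k$ belongs to two of the $V_j$. Hence $\varphi(\alpha_k)=\varphi(\alpha_k^2)=\varphi(\alpha_k)^2$, so $\alpha_k^*=\varphi(\alpha_k)$ is $0$ or $1$. Any two attributes can be taken from different $V_j$, so $\varphi(\alpha_k\alpha_l)=\alpha_k^*\alpha_l^*$. Each weight involves at most two attributes. Therefore $q_j(m)/q_j(0)=\varphi(w_{jm})=w_{jm}(\boldsymbol\alpha^*)$ for all $j,m$. $\square$

The next lemma lets a circuit decide which products of weights contribute to the rank.

**Lemma 2.** *(Selection) Suppose we are given $R$ main-effect options, called atoms, each involving one or two attributes of a set $S$. Let $\mathcal F$ be a family of sets of atoms recognized by a Boolean circuit with $G$ gates of fan-in at most two. Call a set of atoms admissible if it is contained in a member of $\mathcal F$.*

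*One can construct in polynomial time a basic design on $S\cup S'$, where $S'$ consists of $O(R+G)$ new attributes, with at most $2|S'|$ items and the following properties.*

*(a) The atoms are options of distinct items. All other options involve only $S'$, and all attributes in $S'$ are anchored.*

*(b) Let $\boldsymbol B$ be regular. For a set $I$ of atoms, consider the response patterns that choose exactly those atoms. Let $\mathcal R_I\subseteq\mathcal A(S')$ be spanned by the products of the weights of their other chosen options. If $I$ is admissible, then $\mathcal R_I=\mathcal A(S')$. Otherwise $\tau(\mathcal R_I)=0$, where $\tau$ extracts the coefficient of $\alpha^{S'}$.*

*(c) Let $w_I$ be the product of the weights of the atoms in $I$. For regular $\boldsymbol B$, the matrix $\boldsymbol T(\boldsymbol B)$ has full column rank if and only if $U=\operatorname{span}\{w_I:I\text{ admissible}\}$ equals $\mathcal A(S)$.*

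*Proof.* Introduce one variable $\omega_\rho$ per atom $\rho$ and one variable per gate. In the usual way, express acceptance by the circuit as a list of $O(R+G)$ clauses of bounded length. By repeating literals and adding clauses $x\vee\neg x$, arrange that each clause has at least two literal occurrences and each variable occurs at least twice. Then append the unit clauses $\gamma_\rho=(\omega_\rho)$.

Following Tovey (1984), replace every occurrence of a variable by a fresh copy, and tie the copies of each variable together by a cycle of implications. Each variable now lies in exactly three clauses, twice with one sign and once with the other. Each clause other than the $\gamma_\rho$ contains at least two variables. Moreover,

$$
I\text{ is admissible}\iff\text{the clauses outside }\{\gamma_\rho:\rho\notin I\}\text{ are jointly satisfiable}. \tag{A2}
$$

Let $S'$ contain an attribute $d_\gamma$ for each clause and an attribute $h_x$ for each variable. For each atom $\rho$, create the item $(\rho,\{d_{\gamma_\rho}\},\emptyset)$. If $x$ occurs with one sign in $\gamma,\gamma'$ and with the other in $\gamma''$, create the two items

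$$
(\{h_x\},\{d_\gamma\},\{d_{\gamma''}\}),\qquad(\{h_x\},\{d_{\gamma'}\},\{d_\gamma,d_{\gamma'}\}). \tag{A3}
$$

The size bounds and (a) follow directly.

The spaces of the items (A3) have the form $X_x'+\mathbb Rh_x$ and $X_x''+\mathbb Rh_x$. Here $X_x'$ and $X_x''$ contain the constants and involve only clause attributes. By regularity,

$$
X_x:=X_x'+X_x''=\operatorname{span}\{1,\ d_\gamma,\ d_{\gamma'},\ d_\gamma d_{\gamma'},\ d_{\gamma''}\}.
$$

Since $h_x^2=h_x$, the product of the two item spaces is $X_x'X_x''+h_xX_x$, and $X_x'X_x''\supseteq X_x$. Put

$$
\mathcal X_I=\prod_{\rho\notin I}\operatorname{span}\{1,d_{\gamma_\rho}\}\ \prod_xX_x .
$$

Then $\mathcal R_I$ contains $\mathcal X_I$ times every monomial in the $h_x$. Also, the coefficient of $\prod_xh_x$ in any element of $\mathcal R_I$ belongs to $\mathcal X_I$.

The monomials spanning $X_x$ correspond to the sets of clauses that a single value of $x$ satisfies. Hence $\mathcal X_I$ is spanned by those $\prod_{\gamma\in E}d_\gamma$ for which $E\setminus\{\gamma_\rho:\rho\notin I\}$ is satisfiable. By (A2), it contains all monomials in the $d_\gamma$ when $I$ is admissible. Otherwise its spanning monomials omit $\prod_\gamma d_\gamma$. This proves (b).

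Finally, $V_1\cdots V_J=\sum_Iw_I\mathcal R_I$. If $U=\mathcal A(S)$, this is the whole algebra by (b). If a nonzero functional $F$ annihilates $U$, then $F\otimes\tau$ annihilates every summand. Now (A1) gives (c). $\square$

We apply Lemma 2 to graphs. Let $\Gamma$ be a set of directed edges of the cube $\{0,1\}^n$, recognized by a circuit. Write $(z,i)$ for the edge from $z$ to the vertex $z^i$ obtained by changing bit $i$.

Take $S=\{\alpha_{i0},\alpha_{i1}:1\le i\le n\}$, and call the $i$th pair *cell $i$*. Give each cell seven atoms:

- $p_{i0}$ involves $\alpha_{i0}$ alone, and $p_{i1}$ involves $\alpha_{i1}$ alone.
- One spare atom involves each of the two attributes alone, so that both are anchored.
- $u_i$, $v_{i0}$ and $v_{i1}$ each involve both attributes.

Let $\mathcal F$ consist of the following sets, each having exactly one nonspare atom from every cell:

1. all such sets containing some $u_i$;
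2. the set $I_0=\{p_{10},\dots,p_{n0}\}$;
3. for each $(z,i)\in\Gamma$, the set $\{v_{iz_i}\}\cup\{p_{lz_l}:l\ne i\}$.

A circuit for $\mathcal F$ needs $O(n)$ gates beyond those for $\Gamma$, with $i$ encoded by its indicator vector. Denote the design from Lemma 2 by $\boldsymbol\Delta_\Gamma$. All of its attributes are anchored.

Let $\boldsymbol B$ be regular. Suppose that $u_i$ has weight proportional to $(1+a_0\alpha_{i0})(1+a_1\alpha_{i1})$, and that $v\in\{v_{i0},v_{i1}\}$ has weight proportional to $(1+b_0\alpha_{i0})(1+b_1\alpha_{i1})$. Define

$$
\kappa_0(v)=\frac1{b_1}-\frac1{a_1},\qquad\kappa_1(v)=\frac1{b_0}-\frac1{a_0}. \tag{A4}
$$

**Lemma 3.** *The map $F\mapsto f$, with $f(z)=F(\prod_i\alpha_{iz_i})$, is a linear bijection from the functionals on $\mathcal A(S)$ that annihilate $w_I$ for all admissible $I\ne I_0$ to the solutions of*

$$
\kappa_{z_i}(v_{iz_i})\,f(z)+\kappa_{1-z_i}(v_{iz_i})\,f(z^i)=0\qquad\text{for all }(z,i)\in\Gamma. \tag{A5}
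$$

*For such $F$, $F(w_{I_0})$ equals $f(0)$ times the product over $i$ of the coefficients of $\alpha_{i0}$ in the weights of $p_{i0}$. Consequently, $\boldsymbol T(\boldsymbol B)$ has full column rank if and only if the only solution of (A5) with $f(0)=0$ is zero.*

*Proof.* Identify atoms with their weights. We have $\mathcal A(S)=\bigotimes_i\mathcal A_i$, where the algebra $\mathcal A_i$ of cell $i$ has basis $1,u_i,p_{i0},p_{i1}$. Consider the products $w_I$ for the sets of type 1 and for the admissible sets that miss a cell. They span exactly the kernel of the quotient map

$$
\mathcal A(S)\longrightarrow\bigotimes_i\big(\mathcal A_i/\operatorname{span}\{1,u_i\}\big).
$$

In the $i$th factor, the images $e_0,e_1$ of $\alpha_{i0},\alpha_{i1}$ form a basis. So functionals on the quotient correspond to arbitrary functions $f$.

The images of $p_{i0},p_{i1}$ are nonzero multiples of $e_0,e_1$. Since $1$ and $u_i$ map to zero, $\alpha_{i0}\alpha_{i1}$ maps to $-e_0/a_1-e_1/a_0$. Thus $v$ maps to a nonzero multiple of

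$$
b_0e_0+b_1e_1-b_0b_1(e_0/a_1+e_1/a_0)=b_0b_1\{\kappa_0(v)e_0+\kappa_1(v)e_1\}.
$$

The sets of type 3 therefore impose (A5), and $F(w_{I_0})$ has the stated value. Lemma 2(c) gives the last assertion. $\square$

The last lemma converts full rank into identifiability of all parameters.

**Lemma 4.** *(Padding) Consider a basic design with $K_0\ge2$ attributes, all anchored, and at most $2K_0$ items. Let $K\ge100K_0$. Add $L=K-K_0$ attributes, and for each new attribute $k$ add two items $(\{k\},\emptyset,\emptyset)$. If $\boldsymbol B$ is regular and the original items have rank $2^{K_0}$ at $\boldsymbol B$, then $(\boldsymbol\pi,\boldsymbol B)$ is $\lfloor K/10\rfloor$-identifiable for almost every $\boldsymbol\pi$.*

*Proof.* Put $r=\lfloor K/10\rfloor$. There are $J\le2K$ items. By the entropy bound for binomial sums, the number of coefficients of an alternative $\bar{\boldsymbol B}$ of order at most $r$ is

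$$
D=3J\sum_{i\le r}\binom Ki\le6K\,2^{0.47K}.
$$

The true columns are $t_a\otimes s_g$, with $a\in\{0,1\}^{K_0}$ and $g\in\{0,1\}^L$, where the factors refer to the original and the new items. Further, $s_g=s_g'\otimes s_g''$, where both $(s'_g)$ and $(s_g'')$ are linearly independent families. Put $\mathcal H=\operatorname{span}\{t_a\}$. The true column span is $\mathcal L=\bigoplus_g\mathcal H\otimes s_g$, of dimension $C$. Write the columns of an alternative as $\bar t_c\otimes\bar s_c$ and their span as $\bar{\mathcal L}$. Call $\bar{\boldsymbol B}$ *close* if $\dim(\mathcal L\cap\bar{\mathcal L})\ge C-D$.

*Step 1: only close alternatives matter.* Use the exponentiated coefficients as coordinates for $\bar{\boldsymbol B}$. The pairs $(\bar{\boldsymbol B},P)$ with $\bar{\boldsymbol B}$ not close and $P\in\mathcal L\cap\bar{\mathcal L}$ form a semialgebraic set. By (F4), its projection to $\mathcal L$ has dimension at most $D+(C-D-1)<C$. This projection is a cone, and $\boldsymbol T(\boldsymbol B)$ is an isomorphism onto $\mathcal L$. Hence, for almost every $\boldsymbol\pi$ in the simplex, every alternative with the same response distribution is close.

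*Step 2: most $s_g$ are isolated.* Fix a close alternative. Partition the multiset $\mathcal E=\{s_g\}\cup\{\bar s_c\}$ into connected components. Suppose component $i$ contains $n_i$ of the $s_g$ and has span of dimension $n_i+D_i$, so that $D_i\ge0$.

Summing over the responses to the original items maps $\mathcal L+\bar{\mathcal L}$ onto $\operatorname{span}\mathcal E$, and maps $\mathcal L$ onto $\operatorname{span}\{s_g\}$. Therefore

$$
\sum_iD_i=\dim\operatorname{span}\mathcal E-2^L\le\dim(\mathcal L+\bar{\mathcal L})-\dim\mathcal L\le D.
$$

Every member of $\mathcal E$ factors across the two groups of new items. So (F2) gives $n_i+D_i\ge2n_i-1$, that is, $n_i\le D_i+1$. The components with $D_i\ge1$ thus contain at most $2D$ of the $s_g$. Each remaining $s_g$ lies in a component that spans a line. All members of that component equal $s_g$, since they are probability vectors. Call these indices $g$ *isolated*.

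*Step 3: most alternative columns are true columns.* For isolated $g$, let $m_g$ be the number of $c$ with $\bar s_c=s_g$, and let $\mathcal H_g$ be the span of the corresponding $\bar t_c$. Choose a functional $\lambda_g$ that equals one on $s_g$ and zero on the other components. The map $\mathrm{id}\otimes\lambda_g$ sends $\bar{\mathcal L}$ into $\mathcal H_g$, and it extracts the $g$th summand from $\mathcal L$.

Every element $\sum_gx_g\otimes s_g$ of $\mathcal L\cap\bar{\mathcal L}$ therefore has $x_g\in\mathcal H\cap\mathcal H_g$ for all isolated $g$. By closeness, $\mathcal H\subseteq\mathcal H_g$ fails for at most $D$ isolated indices. It thus holds for at least $2^L-3D$ of them, and each of these has $m_g\ge2^{K_0}$.

Since $\sum_gm_g\le2^{K_0}2^L$, at most $3D2^{K_0}$ of these indices have $m_g>2^{K_0}$. For the others $\mathcal H_g=\mathcal H$, and Lemma 1 shows that each corresponding $\bar t_c$ is one of the $t_a$. The fraction of alternative columns that are not true columns is therefore at most

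$$
\frac{3D+3D2^{K_0}}{2^L}\le6D\,2^{2K_0-K}\le36K\,2^{-0.51K}<2^{-0.4K}\le2^{-4r}, \tag{A6}
$$

where we used $K\ge200$.

*Step 4: there are finitely many close alternatives.* Fix an option $(j,m)$. Its true log-odds $\log w_{jm}$ take values in a set $\Lambda$ with at most four elements. The polynomial $\prod_{\ell\in\Lambda}(\log\bar w_{jm}-\ell)$ has degree at most $4r$. It vanishes at each alternative class whose column is a true column. By (A6) and (F3), it vanishes on the whole cube. Thus $\log\bar w_{jm}$ is one of finitely many functions, and these functions determine $\bar{\boldsymbol B}$.

*Step 5: conclusion.* Discard the $\boldsymbol\pi$ for which $\boldsymbol T(\boldsymbol B)\boldsymbol\pi$ lies in one of the finitely many proper subspaces $\mathcal L\cap\bar{\mathcal L}$ arising from close alternatives. This removes a null set. For the remaining $\boldsymbol\pi$, every alternative with the same response distribution has $\bar{\mathcal L}=\mathcal L$. Lemma 1 applies to the padded design, so each alternative column is a true column. These $C$ columns span $\mathcal L$, so each true column occurs once. Linear independence then identifies the proportions. $\square$

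### Proof of Theorem 1

Fix a deterministic polynomial-space machine for the problem, and an input. Encode a configuration and a step counter by a string $a\in\{0,1\}^\ell$, with $\ell$ polynomial and the counter long enough for the whole run. Let $a_0$ encode the initial configuration, which we may assume is not accepting, with counter zero. Let $a_1$ be a fixed string whose configuration is accepting. Define a map $\sigma$ on strings:

- If the configuration in $a$ is accepting, put $\sigma(a)=a_1$.
- Otherwise, if it is malformed or rejecting, or the counter is full, put $\sigma(a)=a_0$.
- In all other cases, advance the machine and the counter by one step.

Every orbit reaches $a_0$ or $a_1$, and $a_1$ is fixed. The strings whose orbits reach $a_1$ form one component of the undirected graph with edges $\{a,\sigma(a)\}$. That graph is therefore connected if and only if the machine accepts.

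Let $n=2\ell+1$ and write the vertices of the $n$-cube as $(m,a,b)$ with $m\in\{0,1\}$. Let $\Gamma$ contain the edges that change a bit of $b$ when $m=0$, change a bit of $a$ when $m=1$, or change $m$ when $b\in\{a,\sigma(a)\}$. Each subcube $(0,a,*)$ or $(1,*,b)$ is connected, and $(0,a,*)$ is joined exactly to $(1,*,a)$ and $(1,*,\sigma(a))$. So $\Gamma$ is connected if and only if the machine accepts. A circuit for $\Gamma$ is computable in polynomial time.

Direct each edge from its endpoint with $z_i=0$, so that (A5) involves only the atoms $v_{i0}$. For almost every $\boldsymbol B$, the array is regular and all the numbers (A4) are nonzero. Substitute

$$
f(z)=g(z)\prod_i\Big(-\frac{\kappa_0(v_{i0})}{\kappa_1(v_{i0})}\Big)^{z_i}.
$$

Then (A5) says that $g$ is constant on each component of $\Gamma$. By Lemma 3, $\boldsymbol\Delta_\Gamma$ has full rank if $\Gamma$ is connected and is deficient otherwise.

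Pad $\boldsymbol\Delta_\Gamma$ as in Lemma 4, with $K=100K_0$, or with $K=\max(100K_0,10r)$ for a prescribed $r$. In the connected case, Lemma 4 and Fubini's theorem give (a). The exceptional set is measurable because it is semialgebraic in $\boldsymbol\pi$ and the exponentiated coefficients. In the disconnected case, the padded matrix is a Kronecker product with a rank-deficient factor, which gives (b). Both hardness statements follow, using Remark 2.

To verify Remark 3, recall that each attribute has an option involving it alone. If the alternative has order one, each true attribute is thus a nonconstant, $\{0,1\}$-valued affine function of the alternative attributes. Such a function is $\bar\alpha_l$ or $1-\bar\alpha_l$. The indices $l$ are distinct because the class map is a bijection.

It remains to decide full rank in polynomial space. After scaling rows and columns, $\boldsymbol T$ becomes a matrix $\boldsymbol X$ whose entries are squarefree monomials in the exponentiated slopes. A maximal minor has degree at most $2^K$ in each variable. If it is a nonzero polynomial, it is nonzero at some point with coordinates in $\{1,\dots,2^K+1\}$. Enumerate these points and test whether $\det(\boldsymbol X^\top\boldsymbol X)\ne0$. The entries are computable in polynomial space, and integer determinants are computable in space polylogarithmic in the input length (Berkowitz, 1984; Borodin, 1977). Recomputing entries on demand gives a polynomial-space algorithm. $\square$

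### Proof of Theorem 2

We use two further published results.

**(F5)** There are constants $\epsilon>0$ and $b_0$ for which the following is $\Pi_2^p$-hard (Haviv et al., 2007). Given a 3-CNF formula $\Psi(x,z)$ in which every variable occurs at most $b_0$ times, distinguish these cases:

- Yes: for every $x$, some $z$ satisfies $\Psi$.
- No: for some $x$, every $z$ violates at least a fraction $\epsilon$ of the clauses.

With no universal variables $x$, the problem is NP-hard (Arora et al., 1998; Papadimitriou & Yannakakis, 1991).

**(F6)** If a two-prover game has value at most $1-\delta$, its $t$-fold parallel repetition has value at most $q^t$, where $q<1$ depends only on $\delta$ and the sizes of the answer sets (Raz, 1998).

*The game.* For fixed $x$, choose a random clause and a random variable in it. The first prover receives the clause and returns a satisfying assignment to its variables. The second receives the variable and returns a bit. They win if their answers agree and, when the variable is universal, also agree with $x$.

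If some $z$ satisfies $\Psi(x,z)$, the value is one. Now take the $x$ of a no-instance. The second prover's strategy defines some $z$. On each clause violated by $(x,z)$, the first prover differs from $(x,z)$ at some variable, and they lose if that variable is chosen. The value is thus at most $1-\epsilon/3$. By (F6), we can fix a constant $t$ for which the repeated game has value below $1/s^2$.

The repeated game has questions $u$ ($t$-tuples of clauses) and $v$ ($t$-tuples of variables). The possible pairs $e=(u,v)$ form a bipartite graph of bounded degree that does not depend on $x$. An answer $a$ at $u$ determines a string $a_e\in\{0,1\}^t$ of values for the variables in $v$. A *context* for $e$ is an assignment $\xi$ to the universal variables appearing in $v$.

*The design.* Create an attribute $(e,\xi,H)$ for each edge $e$, context $\xi$, and set $H\subseteq\{0,1\}^t$. For answers $a$ at $u$ and $b$ at $v$, define

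$$
\begin{aligned}
E(u,a)&=\{(e,\xi,H):u\in e,\ a_e\in H\},\\
E(v,b)&=\{(e,\xi,H):v\in e,\ b\notin H,\ b\text{ agrees with }\xi\}.
\end{aligned}
$$

Give each vertex one item, with a main-effect option for each nonempty subset of each of that vertex's sets. The number of options is bounded in terms of $s$. For regular $\boldsymbol B$, induction on the size of a subset shows that the item's space is spanned by $1$ and the monomials of these subsets.

Say that two attributes $k,l$ *conflict* if their contexts disagree on some variable. For each conflicting pair add a binary item whose only active slope is that of $\alpha_k\alpha_l$. Its space is $\operatorname{span}\{1,\alpha_k\alpha_l\}$.

These items form one block. The design consists of $s$ copies of the block on the same attributes, and it has polynomial size. Without universal variables there are no conflicts, so it has main effects only.

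*Yes-instances.* Let $E$ be any set of attributes. From the conflict items of one block, choose the monomials of all conflicting pairs inside $E$. The members of $E$ not yet covered have mutually consistent contexts, which extend to some $x$. Choose $z$ satisfying $\Psi(x,z)$, and answer every question according to $(x,z)$.

On each edge $a_e=b$. Every attribute whose context agrees with $x$ therefore lies in $E(u,a)$ or in $E(v,b)$. From each vertex item, choose the monomial of the intersection of $E$ with the set of its answer. The product of all the chosen monomials is $\alpha^E$.

By (A1), each block has rank $2^K$. After deleting at most $s-3$ items, three blocks remain intact. Joining the other remaining items to one of them preserves its column rank, and (F1) gives (a).

*No-instances.* Take the $x$ of the no case, and let $E_x$ be the set of attributes whose contexts agree with $x$. Suppose that the rank is $2^K$ at a regular $\boldsymbol B$. Every item space is spanned by monomials, so by (A1) $\alpha^{E_x}$ is a product of such monomials, one per item. No conflict monomial can occur, because $E_x$ has no conflicting pair. Hence each vertex has a nonempty list of at most $s$ answers such that the sets of all the listed answers cover $E_x$.

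Fix an edge $e=(u,v)$, and let $\xi$ be the context given by $x$. Let $H$ consist of the listed answers at $v$ that agree with $\xi$. No listed answer at $v$ covers $(e,\xi,H)$. So some listed answer $a$ at $u$ has $a_e\in H$, and the two lists contain a winning pair for $e$.

Provers who answer at random from their lists then win with probability at least $1/s^2$, a contradiction. The rank is below $2^K$ at every regular $\boldsymbol B$, so the design is deficient. $\square$

### Proof of Theorem 3

Let $\Gamma$ be the reflected Gray code path, which starts at $0$ and visits every vertex of the $n$-cube once. At a vertex of even parity it changes the first bit. At a vertex of odd parity it changes the bit after the first $1$, if there is such a bit. This rule has a circuit of size $O(n)$. Thus $\boldsymbol\Delta_\Gamma$ has $K_0\le c_0n$ attributes and $J_0\le2K_0$ items, for an absolute constant $c_0$. Given $K$, take $n=\lfloor K/(100c_0)\rfloor$ and pad to $K$ attributes.

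In $\boldsymbol B^0$, give the atoms $u_i$, $v_{i0}$ and $v_{i1}$ the slopes

$$
(\log3,\log3),\qquad(\log4,\log2),\qquad(\log2,\log4),
$$

respectively. Let every other active slope be $\log2$.

At $\boldsymbol B^0$ we have $\kappa_0(v_{i0})=1/2$ and $\kappa_1(v_{i0})=-1/6$. Evaluating the monotone function $1/(e^\beta-1)$ at the ends of the intervals shows that, throughout the box,

$$
\kappa_0(v_{i0})>0.44,\qquad0.14<|\kappa_1(v_{i0})|<0.20.
$$

The same bounds hold for $v_{i1}$ with the subscripts of $\kappa$ exchanged. Throughout the box, all weights are below $10$.

Equation (A5) now determines $f$ from $f(0)$, and $|f|$ at least doubles at each step of the path. In particular $f(0)=0$ forces $f=0$. Lemmas 3 and 4 give (a).

For (b), work first with the unpadded design. Take the solution with $f(0)=1$ and its functional $F$. Write $(F\otimes\tau)(g)=\sum_{\boldsymbol\alpha}\nu(\boldsymbol\alpha)g(\boldsymbol\alpha)$. Applying this to the monomial $\alpha^{S'}\prod_i\alpha_{iz_i}$, with $z$ the end of the path, gives $\|\nu\|_1\ge2^{2^n-1}$. Put $\mu=\nu\prod_jZ_j$. Since $Z_j\ge1$, also $\|\boldsymbol\mu\|_1\ge2^{2^n-1}$.

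Let $\boldsymbol y$ be a response pattern that chooses the set of atoms $I$. Then

$$
(\boldsymbol T\boldsymbol\mu)(\boldsymbol y)=(F\otimes\tau)\Big(\prod_jw_{jy_j}\Big).
$$

This is zero if $I$ is inadmissible, by Lemma 2(b). It is zero if $I$ is admissible and $I\ne I_0$, by Lemma 3. For $I=I_0$ its absolute value is at most $2^{K_0}10^{J_0}$, by the formula for $F(w_{I_0})$ and the bound $|\tau(g)|\le2^{|S'|}\max|g|$. Summing over the $4^{J_0}$ patterns and rescaling $\boldsymbol\mu$, we obtain

$$
\|\boldsymbol\mu\|_1=2,\qquad\eta:=\|\boldsymbol T\boldsymbol\mu\|_1\le2^{-2^n+O(n)}. \tag{A7}
$$

For the padded design, place $\boldsymbol\mu$ on the classes whose new attributes are zero. This preserves both norms.

Let $m_\pm$ be the masses of the positive and negative parts $\boldsymbol\mu_\pm$. The columns of $\boldsymbol T$ sum to one, so $|m_+-m_-|\le\eta$ and $|m_\pm-1|\le\eta/2$. Let $\boldsymbol\pi^\pm$ be the average of $\boldsymbol\mu_\pm/m_\pm$ and the uniform distribution. These vectors are positive, and

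$$
\|\boldsymbol\pi^+-\boldsymbol\pi^-\|_1=1,\qquad\|\boldsymbol T\boldsymbol\pi^+-\boldsymbol T\boldsymbol\pi^-\|_1\le\eta .
$$

Since $\eta>0$, we may perturb both into the full-measure set of (a), keeping the first distance above $2/3$ and the second below $2\eta$.

The two distributions of $N$ respondents are then within total variation distance $N\eta$. No estimate is within $1/3$ of both vectors, so the two error probabilities sum to at least $1-N\eta$. By (A7), this exceeds $2/3$ when $N\le2^{2^{n-1}}$ and $n$ is large. Finally, $n-1\ge cK$ for $c=1/(200c_0)$ and large $K$. $\square$

### Proof of Proposition 1

Suppose that $\|\boldsymbol T\boldsymbol\mu\|_1\ge\delta\|\boldsymbol\mu\|_1$ for all $\boldsymbol\mu$. The empirical response distribution has expected $\ell_1$ error at most $(4^J/N)^{1/2}$. The minimum $\ell_1$-distance estimator of $\boldsymbol\pi$ has at most $2/\delta$ times this error. So $O(4^J/\delta^2)$ respondents suffice.

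(a) Following Liu and Culpepper (2024), keep the $K$ specified items and collapse each to one option against the rest. Choose the option whose probability differs most between the two levels of the attribute. That difference is bounded below by a positive constant. The result is a Kronecker product of $K$ matrices of size $2\times2$ with bounded inverses. Collapsing does not increase $\ell_1$ norms, so we can take $\delta=2^{-O(K)}$.

(b) Let $p$ be a nonzero maximal minor of the matrix $\boldsymbol X$ from the proof of Theorem 1. It is an integer polynomial in at most $6J$ variables $e^\beta$, of degree at most $2^K$ in each. These variables have bounded densities, so $\mathbb E\log|e^\beta-\zeta|$ is bounded below uniformly over complex $\zeta$. Factoring $p$ in one variable and inducting on its leading coefficient gives $\mathbb E\log|p|\ge-O(K2^K)$.

Every entry of $\boldsymbol X$ is at most $e^{4J}$, so every minor is at most $2^{O(K2^K)}$ in absolute value. Markov's inequality then gives $|p|\ge2^{-O(K2^K)}$ with probability at least $0.99$. The scalings relating $\boldsymbol X$ to $\boldsymbol T$ lie between $2^{-O(K)}$ and $2^{O(K)}$. By Cramer's rule, we can take $\delta=2^{-O(K2^K)}$. $\square$

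## References

Allman, E. S., Matias, C., & Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics, 37*, 3099–3132.

Arora, S., Lund, C., Motwani, R., Sudan, M., & Szegedy, M. (1998). Proof verification and the hardness of approximation problems. *Journal of the ACM, 45*, 501–555.

Berkowitz, S. J. (1984). On computing the determinant in small parallel time using a small number of processors. *Information Processing Letters, 18*, 147–150.

Bochnak, J., Coste, M., & Roy, M.-F. (1998). *Real algebraic geometry*. Springer.

Borodin, A. (1977). On relating time and space to size and depth. *SIAM Journal on Computing, 6*, 733–744.

Bowers, J., & Culpepper, S. (2024). Equivalence set restricted latent class models (ESRLCM). arXiv:2406.03653.

Chen, Y., Culpepper, S., & Liang, F. (2020). A sparse latent class model for cognitive diagnosis. *Psychometrika, 85*, 121–153.

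Culpepper, S. A. (2023). A note on weaker conditions for identifying restricted latent class models for binary responses. *Psychometrika, 88*, 158–174.

Dörfler, J., van der Zander, B., Bläser, M., & Liśkiewicz, M. (2024). On the complexity of identification in linear structural causal models. *Advances in Neural Information Processing Systems, 37*.

Gopalan, P., Kolaitis, P. G., Maneva, E., & Papadimitriou, C. H. (2009). The connectivity of Boolean satisfiability: Computational and structural dichotomies. *SIAM Journal on Computing, 38*, 2330–2355.

Grenet, B., Koiran, P., & Portier, N. (2013). On the complexity of the multivariate resultant. *Journal of Complexity, 29*, 142–157.

Gu, Y. (2025). Blessing of dependence: Identifiability and geometry of discrete models with multiple binary latent variables. *Bernoulli, 31*. arXiv:2203.04403.

Gu, Y., & Dunson, D. B. (2023). Bayesian pyramids: Identifiable multilayer discrete latent structure models for discrete data. *Journal of the Royal Statistical Society, Series B, 85*, 399–426.

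Gu, Y., & Xu, G. (2019). The sufficient and necessary condition for the identifiability and estimability of the DINA model. *Psychometrika, 84*, 468–483.

Gu, Y., & Xu, G. (2021). Sufficient and necessary conditions for the identifiability of the Q-matrix. *Statistica Sinica, 31*, 449–472.

Haviv, I., Regev, O., & Ta-Shma, A. (2007). On the hardness of satisfiability with bounded occurrences in the polynomial-time hierarchy. *Theory of Computing, 3*, 45–60.

Kruskal, J. B. (1977). Three-way arrays: Rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra and its Applications, 18*, 95–138.

Lee, S., & Gu, Y. (2026). On theoretical identifiability of discrete latent causal graphical models. arXiv:2505.18410.

Lin, M., & Xu, G. (2026). Characterizing identifiability in Boolean factor models. arXiv:2610.02682.

Liu, Y., & Culpepper, S. A. (2024). Restricted latent class models for nominal response data: Identifiability and estimation. *Psychometrika, 89*, 592–625.

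Lovitz, B., & Petrov, F. (2023). A generalization of Kruskal's theorem on tensor decomposition. *Forum of Mathematics, Sigma, 11*, e27.

Lund, C., & Yannakakis, M. (1994). On the hardness of approximating minimization problems. *Journal of the ACM, 41*, 960–981.

Nisan, N., & Szegedy, M. (1994). On the degree of Boolean functions as real polynomials. *Computational Complexity, 4*, 301–313.

Papadimitriou, C. H., & Yannakakis, M. (1991). Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences, 43*, 425–440.

Raz, R. (1998). A parallel repetition theorem. *SIAM Journal on Computing, 27*, 763–803.

Tovey, C. A. (1984). A simplified NP-complete satisfiability problem. *Discrete Applied Mathematics, 8*, 85–89.

Zubia, M., & Jansen, N. (2026). On the computational complexity of hidden Markov model identification. arXiv:2610.09104.
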